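\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\Miss}{\mathrm{Miss}}

\title{Online FDR control when the layers are not specified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discoveries from a stream of tests are usually reported in groups, such as chemical series or genomic regions, and the false discovery rate (FDR) depends on the grouping. Multi-layer procedures protect a list of groupings supplied by the analyst. We ask when one sequence of decisions can control the FDR for \emph{every} partition assembled from a class of candidate groups. There are typically exponentially many such partitions. We give an online procedure with this guarantee in finite samples, and we determine for which classes the guarantee is affordable. In the sparse Gaussian model there are exactly two cases. If the class has finite Littlestone dimension, the sharp minimax risk of ordinary offline FDR testing is attained. Otherwise, no online procedure improves on Bonferroni. If the hypotheses are known in advance or arrive in random order, the same dichotomy holds with the Vapnik--Chervonenkis (VC) dimension. We also bound the finite-sample cost for every class to within a logarithmic factor, and treat partitions chosen after seeing the data.
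\end{abstract}

\section{Introduction}

The hits of a drug screen are rarely counted one at a time. They are merged into chemical series, or into families of siRNAs and nanocapsules, and one lead is taken from each. Different teams merge them differently, often after the screen has ended. Likewise, geneticists merge variants into loci, and neuroscientists merge voxels into the regions of an atlas. Merging can destroy false discovery rate (FDR) control \citep{siegmund,brzyski,focused}. If a thousand true hits fall into one series and a hundred false hits are scattered, almost every reported series is false.

Mathematically, hypothesis $t$ comes with a feature $x_t$, and a class $\cC$ of sets of features says what a group may look like: an interval, a box, a ball, a clade of a tree. A \emph{layer} is any partition of the hypotheses into such groups and singletons. We want a procedure that is told only $\cC$, decides on each hypothesis when it arrives, and controls the group-level FDR in every layer. We call this \emph{layer-free} control. The Bonferroni correction provides it. The question is whether it can be had with the power that makes the FDR attractive.

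Online control of false discoveries began with $\alpha$-investing \citep{foster} and the LOND and LORD rules \citep{jm15,jm18}; see \citet{fischer} and \citet{xu} for recent time-uniform guarantees. Offline control for several given partitions is provided by the p-filter \citep{barber,ramdas} and by its knockoff and e-value counterparts \citep{mkf,gablenz}. Focused BH \citep{focused} adjusts for one prespecified way of filtering the rejections. Our starting point is \citet{wangdai}, who introduced online procedures for $M$ given layers. They name the loss of power with a growing number of layers as a main challenge. Their simulations also contain a clue. When the groups arrive in consecutive blocks, ordinary LORD controls the group-level FDR although it is never told the groups, whereas $\alpha$-investing exceeds $0.4$ at a nominal level of $0.1$.

The multi-layer methods above need the list of layers, and counting layers cannot settle our question. Intervals alone generate $2^{n-1}$ layers on $n$ hypotheses, so even a correction of order $\log M$ would amount to Bonferroni. We show that what matters is a combinatorial dimension of the class of \emph{groups}. Our contributions are as follows.
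\begin{itemize}
\item We give a layer-free online procedure with finite-sample, time-uniform FDR control (Theorem \ref{thm:fdr}). For any arrival order and any partition, we bound the fraction of the discoveries of the offline Benjamini--Hochberg (BH) procedure that it misses (Theorem \ref{thm:power}).
\item Our main result is a dichotomy with sharp constants (Theorem \ref{thm:main}). For sparse Gaussian signals, layer-free control is asymptotically free if the dimension of $\cC$ is finite, and costs the whole Bonferroni correction otherwise. The dimension is Littlestone's for an arbitrary stream. It is the VC dimension for a known library, for a random order, and offline.
\item For every class, the finite-sample price equals its dimension up to a logarithmic factor (Theorem \ref{thm:price}). Choosing the layer after seeing the data can be far more expensive, and we bound that price from both sides (Theorem \ref{thm:post}).
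\item We prove that ordinary LORD is layer-free for consecutive blocks (Theorem \ref{thm:lord}).
\end{itemize}

Several tools are borrowed. Weights that change only when their owner is active come from prediction with specialists \citep{freund} and online routing \citep{awerbuch}. Asking for validity over a whole class of sets is in the spirit of multicalibration \citep{hebert}. The covers in Lemma \ref{lem:menu} are known in learning theory. The single-layer benchmark in Theorem \ref{thm:main} is due to \citet{acr}.

Section \ref{model} sets up the problem, Section \ref{algorithms} describes the procedure, and Section \ref{result} states the results. Section \ref{examples} gives examples. The proofs are in Appendix A.

\section{Model Framework}\label{model}

At time $t\in[n]=\{1,\dots,n\}$ we observe a feature $x_t\in\cX$, then a p-value $p_t$ for a null hypothesis $H_t^0$, and we make a decision $\delta_t$, equal to $1$ for a rejection. Features may repeat. Let $\theta_t=0$ if $H_t^0$ is true and $\theta_t=1$ otherwise. The filtration $(\cF_t)$ is such that $p_t$ is $\cF_t$-measurable and $(x_t,\theta_t)$ is $\cF_{t-1}$-measurable. Thus the hypotheses may be fixed, or chosen in the light of earlier results.

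A layer $\cA$ is a partition of $[n]$. As in \citet{wangdai}, a group is \emph{discovered} once one of its members is rejected, and is \emph{null at time $t$} if all its members up to time $t$ are null. Let $R^\cA(t)$ count the groups discovered by time $t$, and let $V^\cA(t)$ count those among them that are null at time $t$. Put
\[
\FDP^\cA(t)=\frac{V^\cA(t)}{R^\cA(t)\vee1},\qquad
\FDR^\cA(t)=\E\,\FDP^\cA(t),\qquad
\mathrm{mFDR}^\cA(t)=\frac{\E V^\cA(t)}{\E R^\cA(t)+1}.
\]
Time $t$ is \emph{pending} in $\cA$ if its group was not discovered before $t$. A random layer is \emph{predictable} if, for all $u<t$, the event that $u$ and $t$ share a group lies in $\cF_{t-1}$. Every fixed layer is predictable.

Let $\cC$ be a class of subsets of $\cX$. A \emph{$\cC$-layer} is a layer in which each group is a singleton or has the form
\[
A_C=\{t\in[n]:x_t\in C\},\qquad C\in\cC .
\]
The individual layer, made of singletons, is always a $\cC$-layer. A procedure knows $n$ and $\cC$ and may randomize. We consider four kinds of access to the data.
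\begin{enumerate}
\item[(S)] \emph{Stream.} The decision $\delta_t$ uses only the features and observations up to time $t$.
\item[(R)] \emph{Random order.} As in (S), but a fixed, unknown list of hypotheses arrives in uniformly random order. Error rates are averaged over the order.
\item[(L)] \emph{Known library.} As in (S), but the set $\{x_1,\dots,x_n\}$ is known in advance.
\item[(O)] \emph{Offline.} Every decision may use all features and observations.
\end{enumerate}

The VC dimension of $\cC$ is the supremum of the $k$ for which there are points $\xi_1,\dots,\xi_k\in\cX$ such that
\begin{equation}\label{eq:shatter}
\text{for each } y\in\{0,1\}^k \text{ there is } C\in\cC \text{ with } \I\{\xi_j\in C\}=y_j \text{ for all } j .
\end{equation}
The Littlestone dimension is defined in the same way, except that $\xi_j$ may depend on $y_1,\dots,y_{j-1}$ \citep{littlestone}. Throughout, $d$ denotes \textbf{the Littlestone dimension under (S), and the VC dimension under (R), (L) and (O)}. We assume $1\le d\le\infty$.

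\section{Algorithms}\label{algorithms}

\subsection{Layer-free investing}

A rejection may open a new group, and we do not know which later hypotheses will join it. We list the possibilities in a \emph{menu} $\cM_t$. This is a list of at most $\Delta$ subsets of $\{t+1,\dots,n\}$ whose first entry is $\emptyset$. The entries are given by rules, which are fixed before $p_t$ is seen and which decide whether $u$ is a member before $p_u$ is seen. A layer is \emph{covered} if, whenever a group $A$ receives its first rejection at time $t$, the set $A\cap\{t+1,\dots,n\}$ is an entry of $\cM_t$.

A \emph{scenario} $\sigma$ is a finite list of menu entries, and $t$ is \emph{pending} for $\sigma$ if it belongs to none of them. The procedure maintains a weight for each scenario. A test raises the weights of the scenarios for which it is pending, and a rejection lowers them. The test level is small when the pending weight is large.

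Fix $a\in(0,1/2]$ and positive numbers $\gamma_t$ with $\sum_t\gamma_t\le1$, and let
\[
L=a^{-1}\log(2\Delta)\ge 1 .
\]

\begin{algorithm}[h]
\caption{Layer-free investing}\label{alg}
\begin{algorithmic}[1]
\STATE Start with one scenario, the empty list, with weight $1$.
\FOR{$t=1,\dots,n$}
\STATE Let $W_t$ be the total weight of the scenarios for which $t$ is pending.
\STATE Set $\alpha_t=\gamma_t/\{L(W_t+\gamma_t)\}$ and $\delta_t=\I\{p_t\le\alpha_t\}$.
\STATE Multiply the weight of each of these scenarios by $1+\gamma_t/W_t$.
\IF{$\delta_t=1$}
\STATE Replace each of these scenarios $\sigma$, of weight $w$, by the lists $(\sigma,B)$, $B\in\cM_t$, each of weight $w/(2\Delta)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every time is pending for the scenario that always takes the first entry, so $W_t>0$.

\subsection{Choice of the menus}

\begin{Lemma}\label{lem:menu}
There are menus that cover all $\cC$-layers, with the following values of $\Delta$.
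\begin{enumerate}
\item[(a)] If each feature lies in at most $D$ members of $\cC$, then $\Delta=D+1$.
\item[(b)] Under (S) or (L), $\Delta=1+(en/k)^k$, where $k=d\wedge n$.
\item[(c)] Under (R) with $d<\infty$, $\Delta=1+(n+1)^r$, where $r=\lceil 3d\log(en)+\log n\rceil$. In this case coverage holds for all but a fraction $1/n$ of the orders.
\end{enumerate}
\end{Lemma}

\textbf{Remark:} In (a), $\Delta$ does not depend on $n$, so the procedure can run on an unending stream.

\subsection{Computation for hierarchies}\label{sec:tree}

In general the number of scenarios is exponential. Suppose, however, that $\cC$ is a \emph{hierarchy of depth $D$}: any two members are nested or disjoint, and $D$ is the largest number of members containing one feature. Then a step needs only $O(D)$ arithmetic operations.

Besides $\emptyset$, let $\cM_t$ have one entry $A_C\cap\{t+1,\dots,n\}$ for each $C\ni x_t$ that contains no earlier rejection. These menus cover all $\cC$-layers. The scenarios then correspond one-to-one to the collections of disjoint members of $\cC$ that each contain a rejection. The weight of a scenario is the product of
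\[
f_u=(1+\gamma_u/W_u)(2\Delta)^{-\delta_u}
\]
over its past pending times $u$.

Let $e_C$ be the product of $f_u$ over $u\in A_C$ up to and including the first rejection in $A_C$, and let $e_C=0$ if there has been none. Let $b_C$ be the product of $f_u$ over the past $u$ for which $C$ is the smallest set containing $x_u$. Add a root above all members of $\cC$, with $e_{\rm root}=0$. Distinguishing whether $C$ is in the collection shows that the total weight is $Z_{\rm root}$, where
\[
Z_C=e_C+b_C\prod_{C'\text{ child of }C}Z_{C'} .
\]
Sets not yet visited have $Z_C=1$. The same recursion, with $e_C$ replaced by $0$ for all $C\ni x_t$, gives $W_t$. If the products are stored, both this computation and the update involve only the root and the sets containing $x_t$.

\section{Theoretical Results}\label{result}

Error control needs only the first of the following assumptions. The second is used for power.

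\begin{assumption}\label{as1}
On $\{\theta_t=0\}$, $\PP(p_t\le u\mid\cF_{t-1})\le u$ for all $u\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as2}
The pairs $(x_t,\theta_t)$ are fixed and the p-values are independent. The distribution function $F_t$ of each $p_t$ is such that $F_t(u)/u$ is nonincreasing on $(0,1]$.
\end{assumption}

\textbf{Remark:} The last condition holds when $p_t$ has a nonincreasing density, as for two-sided $z$-tests. Nothing is assumed about the number, strength or order of the signals.

\begin{Theorem}\label{thm:fdr}
Under Assumption \ref{as1}, Algorithm \ref{alg} satisfies, for every predictable covered layer $\cA$,
\[
\E\Big[\max_{t}\FDP^\cA(t)\Big]\le a\{1+\log(1/a)\}
\qquad\text{and}\qquad
\max_t\,\mathrm{mFDR}^\cA(t)\le a .
\]
\end{Theorem}

For example, $a=0.02$ gives FDR level $0.1$. The function $a\{1+\log(1/a)\}$ also appears in the single-layer bounds of \citet{su} and \citet{fischer}.

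To measure power, we compare with an analyst who cares about one fixed partition $\cA$ and sees all the data. For a level $q$, a group $A$ and $k\ge1$, let
\[
J_A(k)=\max\big\{j\ge0:\ |\{t\in A:p_t\le q\gamma_t kj\}|\ge j\big\},
\]
and say that $A$ \emph{passes at $k$} if $J_A(k)\ge1$. Let $K$ be the largest $k$ at which at least $k$ groups pass. The analyst selects the $K$ groups that pass at $K$; if there is no such $k$, then $K=0$ and nothing is selected. This is weighted BH applied to weighted Simes p-values. For singletons and $\gamma_t=1/n$ it is the procedure of \citet{bh}. Define
\[
\Miss^\cA(q)=\E\left[\frac{\text{number of selected groups in which we reject nothing}}{K\vee1}\right].
\]

\begin{Theorem}\label{thm:power}
Under Assumption \ref{as2}, Algorithm \ref{alg} satisfies
\begin{enumerate}
\item[(a)] $\E\,|\{t:p_t\le\tau\gamma_t,\ \delta_t=0\}|\le4L\tau$ for every $\tau>0$;
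\item[(b)] $\Miss^\cA(q)\le4Lq$ for every $q\in(0,1)$ and every fixed partition $\cA$, covered or not.
\end{enumerate}
\end{Theorem}

Both theorems come from one deterministic lemma. It says that no layer overspends, and that few rejections are made at small levels. Write $\lambda_t=-\log(1-\alpha_t)\ge\alpha_t$.

\begin{Lemma}\label{lem:key}
For every sequence of p-values, every covered layer $\cA$ and every $t$,
\begin{equation}\label{eq:budget}
\sum_{u\le t,\ u\text{ pending in }\cA}\lambda_u\le a\{R^\cA(t-1)+1\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:harmonic}
\sum_t\delta_t\gamma_t/\alpha_t\le4L .
\end{equation}
\end{Lemma}

We now state the main result. Suppose that we observe independent $z_t\sim\mathcal N(\mu_t,1)$ and test $H_t^0:\mu_t=0$. Let $\Theta(m)$ be the set of $\mu\in\mathbb R^n$ with between $s/2$ and $s$ nonzero entries, all of absolute value at least $m$. Let $\FNR$ be the expected fraction of the nonzero entries that are not rejected. The layer-free minimax risk is
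\[
\mathfrak R_n(m)=\inf_{\text{procedures}}\ \sup_{x\in\cX^n}\ \sup_{\mu\in\Theta(m)}\ \sup_{\cC\text{-layers }\cA}\big\{\FDR^\cA(n)+\FNR\big\}.
\]
For offline testing with the individual layer alone and exactly $s$ signals, \citet[Theorem 1]{acr} showed that the minimax risk at $m=\sqrt{2\log(n/s)}+b$ tends to $1-\Phi(b)$. Here $\Phi$ is the standard normal distribution function.

\begin{Theorem}\label{thm:main}
Fix a class $\cC$ and one of (S), (R), (L), (O). Let $s=s_n\to\infty$ with $s\le n^c$ for some $c<1$. Then for every $b\in\mathbb R$,
\[
\mathfrak R_n(m_n^*+b)\to1-\Phi(b),\qquad\text{where}\qquad
m_n^*=\begin{cases}\sqrt{2\log(n/s)},&d<\infty,\\[2pt] \sqrt{2\log n},&d=\infty.\end{cases}
\]
If $d<\infty$, the limit is attained by Algorithm \ref{alg} without knowledge of $s$ or $b$. If $d=\infty$, it is attained by the Bonferroni rule $\delta_t=\I\{|z_t|\ge\sqrt{2\log n}\}$. In both cases the FDR tends to zero uniformly over the $\cC$-layers. The first case also holds for classes that vary with $n$, provided $\log d=o(\sqrt{\log n})$.
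\end{Theorem}

For a finite-sample version, fix $\alpha\in(0,1)$. A \emph{configuration} is a choice of $(x_t,\theta_t,F_t)_{t\le n}$ satisfying Assumptions \ref{as1} and \ref{as2}. Write $\Miss(q)$ for the comparison with ordinary BH, and define the \emph{price} of $\cC$ by
\[
P_n(\cC)=\inf_{\text{procedures}}\ \sup_{\text{configurations}}\ \sup_{0<q<1}\frac{\Miss(q)}{q}.
\]
The infimum is over procedures with $\FDR^\cA(n)\le\alpha$ for every configuration and every fixed $\cC$-layer. A price $P$ means that we can recover all but a fraction $\varepsilon$ of the discoveries of BH at level about $\varepsilon/P$. Below, $c_\alpha$ and $C_\alpha$ are positive constants that depend only on $\alpha$.

\begin{Theorem}\label{thm:price}
Under (S), (L) or (O), for every class $\cC$ and every $n$, with $k=d\wedge n$,
\[
c_\alpha k\le P_n(\cC)\le C_\alpha k\log(en/k).
\]
If each feature lies in at most $D$ members of $\cC$, then also $P_n(\cC)\le C_\alpha\log(2D)$.
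\end{Theorem}

So far the layer may be unknown to the procedure, but it may not be chosen with hindsight. Our last general result removes this restriction. Let $P_n^{\rm post}(\cC)$ be the price under the stronger requirement $\E[\max_\cA\FDP^\cA(n)]\le\alpha$, with the maximum taken over all $\cC$-layers. Simultaneous bounds over \emph{rejection sets} are well known \citep{goeman,kr}, and we use an exponential supermartingale as in the latter paper. Here there is one rejection set, and it is the grouping that varies.

\begin{Theorem}\label{thm:post}
\begin{enumerate}
\item[(a)] Under Assumption \ref{as1}, Algorithm \ref{alg} satisfies
\[
\E\Big[\max_t\ \max_{\cA\text{ covered}}\FDP^\cA(t)\Big]\le\frac{4+\log\Delta}{\log(\Delta/a)} .
\]
Hence, if each feature lies in at most $D$ members of $\cC$, then under (S)
\[
P_n^{\rm post}(\cC)\le C_\alpha D^{1/\alpha-1}\log(2D).
\]
\item[(b)] For every $D\ge1$ and every positive integer $j<1/\alpha-1$, there is such a class with $P_n^{\rm post}(\cC)\ge c_\alpha D^{j}$ for all $n\ge D^j$, even under (O).
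\end{enumerate}
\end{Theorem}

Thus hindsight raises the worst-case price from $\log D$ to a power of $D$, but the price remains bounded in $n$.

\section{Examples}\label{examples}

\subsection{Consecutive blocks}

Let $x_t=t$ and let $\cC$ consist of the intervals. Given $\beta_1\ge\beta_2\ge\dots\ge0$ with $\sum_j\beta_j\le a<1$, the LORD rule of \citet{jm15} rejects when $p_t\le\beta_{t-\tau(t)}$. Here $\tau(t)$ is the time of the last rejection before $t$, or $0$ if there is none.

\begin{Theorem}\label{thm:lord}
Suppose that the $\theta_t$ are fixed, the p-values are independent, and Assumption \ref{as1} holds. Then LORD satisfies $\FDR^\cA(t)\le a/(1-a)$ for every $t$ and every fixed partition $\cA$ into consecutive blocks.
\end{Theorem}

This accounts for the behavior of LORD in the block simulations of \citet{wangdai}. LORD cannot save up the rewards earned inside a group and spend them elsewhere, whereas $\alpha$-investing can. The result does not survive hindsight. Any false rejection can be isolated by a partition into at most three intervals, so $\E[\max_\cA\FDP^\cA(n)]\le\alpha$ forces a familywise error rate of at most $3\alpha$.

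\subsection{Hierarchies and crossed designs}

A hierarchy of depth $D\ge2$ contains $D$ strictly nested sets, so binary search shows that its Littlestone dimension is at least $\lfloor\log_2D\rfloor$. By Theorem \ref{thm:price}, its price under (S) is of exact order $\log D$ once $n\ge\log_2D$. The implementation in Section \ref{sec:tree} attains this order and protects every cut of the tree. A complete binary tree has doubly exponentially many cuts in $D$.

Suppose next that siRNAs and nanocapsules are organized in hierarchies of depths $D_1$ and $D_2$, and that a group is a family of siRNAs crossed with a family of nanocapsules. Each combination lies in at most $D_1D_2$ groups. All layers built from them, including those that mix resolutions, are therefore protected at a price of order at most $\log(2D_1D_2)$.

\subsection{Descriptor spaces}

In a Euclidean space of fixed dimension, the balls, the boxes and the polyhedra with a bounded number of facets have finite VC dimension and infinite Littlestone dimension. By Theorem \ref{thm:main}, all groupings into such regions can be protected at no asymptotic cost if the library is listed in advance or tested in random order. In an arbitrary stream with real-valued descriptors, the worst-case cost is the whole Bonferroni correction. Arbitrary convex sets in the plane have infinite VC dimension, so for them this cost is unavoidable even offline.

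\section{Discussion}\label{discussion}

The cost of protecting all groupings is governed by the dimension of the class of groups, and not by the number of layers. It also depends on when the features are revealed: listing the library or randomizing its order can move a screen from the Bonferroni boundary to the BH boundary.

The results have limits. The lower bounds concern the worst choice of features, and a particular design may be easier. The constants are large, and we have not studied the procedure by simulation. We give efficient rules only for hierarchies and consecutive blocks. We have not determined which classes need the logarithmic factor in Theorem \ref{thm:price}. Finally, Assumption \ref{as1} does not allow arbitrary dependence, and our power benchmark does not pool many weak signals within a group.

\begin{thebibliography}{99}\small
\bibitem[Abraham et~al.(2024)]{acr} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
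\bibitem[Asmussen and Albrecher(2010)]{ruin} Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd ed. World Scientific.
\bibitem[Awerbuch et~al.(1993)]{awerbuch} Awerbuch, B., Azar, Y. and Plotkin, S. (1993). Throughput-competitive on-line routing. \emph{FOCS}.
\bibitem[Barber and Ramdas(2017)]{barber} Barber, R.~F. and Ramdas, A. (2017). The p-filter: multilayer false discovery rate control for grouped hypotheses. \emph{J. R. Stat. Soc. B} 79.
\bibitem[Ben-David et~al.(2009)]{bendavid} Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{COLT}.
\bibitem[Benjamini and Hochberg(1995)]{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
\bibitem[Brzyski et~al.(2017)]{brzyski} Brzyski, D., Peterson, C.~B., Sobczyk, P., Cand\`es, E.~J., Bogdan, M. and Sabatti, C. (2017). Controlling the rate of GWAS false discoveries. \emph{Genetics} 205.
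\bibitem[Fischer et~al.(2024)]{fischer} Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683.
\bibitem[Foster and Stine(2008)]{foster} Foster, D.~P. and Stine, R.~A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B} 70.
\bibitem[Freund et~al.(1997)]{freund} Freund, Y., Schapire, R.~E., Singer, Y. and Warmuth, M.~K. (1997). Using and combining predictors that specialize. \emph{STOC}.
\bibitem[Gablenz and Sabatti(2023)]{gablenz} Gablenz, P. and Sabatti, C. (2023). Catch me if you can: signal localization with knockoff e-values. arXiv:2306.09976.
\bibitem[Goeman and Solari(2011)]{goeman} Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
\bibitem[Haussler et~al.(1994)]{hlw} Haussler, D., Littlestone, N. and Warmuth, M.~K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.} 115.
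\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert} H\'ebert-Johnson, U., Kim, M.~P., Reingold, O. and Rothblum, G.~N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.
\bibitem[Javanmard and Montanari(2015)]{jm15} Javanmard, A. and Montanari, A. (2015). On online control of false discovery rate. arXiv:1502.06197.
\bibitem[Javanmard and Montanari(2018)]{jm18} Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Ann. Statist.} 46.
\bibitem[Katsevich and Ramdas(2020)]{kr} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.
\bibitem[Katsevich and Sabatti(2019)]{mkf} Katsevich, E. and Sabatti, C. (2019). Multilayer knockoff filter: controlled variable selection at multiple resolutions. \emph{Ann. Appl. Stat.} 13.
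\bibitem[Katsevich et~al.(2023)]{focused} Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem[Littlestone(1988)]{littlestone} Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.} 2.
\bibitem[Ramdas et~al.(2019)]{ramdas} Ramdas, A., Barber, R.~F., Wainwright, M.~J. and Jordan, M.~I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Ann. Statist.} 47.
\bibitem[Sauer(1972)]{sauer} Sauer, N. (1972). On the density of families of sets. \emph{J. Combin. Theory A} 13.
\bibitem[Siegmund et~al.(2011)]{siegmund} Siegmund, D.~O., Zhang, N.~R. and Yakir, B. (2011). False discovery rate for scanning statistics. \emph{Biometrika} 98.
\bibitem[Simes(1986)]{simes} Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73.
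\bibitem[Su(2018)]{su} Su, W.~J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\bibitem[Wang and Dai(2025)]{wangdai} Wang, R. and Dai, R. (2025). Online multi-layer FDR control. arXiv:2506.03406.
\bibitem[Willems et~al.(1995)]{ctw} Willems, F.~M.~J., Shtarkov, Y.~M. and Tjalkens, T.~J. (1995). The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory} 41.
\bibitem[Wu et~al.(2023)]{wu} Wu, C., Heidari, M., Grama, A. and Szpankowski, W. (2023). Expected worst case regret via stochastic sequential covering. \emph{Trans. Mach. Learn. Res.}
\bibitem[Xu et~al.(2026)]{xu} Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
\end{thebibliography}

\section*{Appendix A: Technical Proofs}

\subsection*{A.1 Guarantees for Algorithm \ref{alg}}

\begin{proof}[Proof of Lemma \ref{lem:menu}]
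(a) Take $\emptyset$ and the sets $A_C\cap\{t+1,\dots,n\}$ for $C\ni x_t$. Sets $C$ that contain an earlier rejection may be omitted, because $t$ is then not the first rejection of $A_C$. This gives the menus of Section \ref{sec:tree}, where the recursion is of the context-tree weighting type \citep{ctw}.

For (b) and (c), it suffices to give at most $\Delta-1$ subsets of $[n]$ whose membership can be evaluated online and which include every $A_C$. The menu $\cM_t$ then consists of $\emptyset$ and their restrictions to times after $t$.

(b) Under (L), the class has at most $\sum_{j\le k}\binom nj\le(en/k)^k$ traces on the library \citep{sauer}, and we use these.

Under (S), we use the construction of \citet{bendavid}. Consider a deterministic rule that predicts the label of $x_t$ from the earlier features and labels. For $T\subseteq[n]$, generate labels one at a time, following the prediction when $t\notin T$ and reversing it when $t\in T$. Let $B_T$ be the set of times labelled $1$. If $T$ is the set of mistakes that the rule makes on the labels $\I\{x_t\in C\}$, then $B_T=A_C$ by induction on $t$. \citet{littlestone} gives a rule that makes at most $d$ mistakes for every $C\in\cC$ and every sequence of features. So the sets $B_T$ with $|T|\le k$ suffice.

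(c) We argue as \citet{wu} do. The one-inclusion rule \citep{hlw} is deterministic, ignores the order of its training sample, and has the following property. For any $t$ points labelled by a member of $\cC$, at most $d$ are mispredicted when the rule is trained on the other $t-1$.

Fix $C$ and let $I_t$ indicate a mistake at time $t$. Condition on the hypotheses in positions $t+1,\dots,n$. This determines $I_{t+1},\dots,I_n$, and $I_t=1$ has conditional probability at most $d/t$. Hence
\[
\E\exp\Big(\sum_tI_t\Big)\le\prod_{t\le n}\{1+(e-1)d/t\}\le(en)^{2d}.
\]
There are at most $(en)^d$ traces. By Markov's inequality and a union bound, the probability that some $C$ causes more than $r$ mistakes is at most $(en)^{3d}e^{-r}\le1/n$. Now use the at most $(n+1)^r$ sets $B_T$ with $|T|\le r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The total weight starts at $1$. Line 5 of the algorithm increases it by exactly $\gamma_t$, after which the pending scenarios weigh $W_t+\gamma_t$. If $\delta_t=1$, line 7 removes at least half of that amount. So the total weight always lies in $[0,2]$, and
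\[
\tfrac12\sum_t\delta_t(W_t+\gamma_t)\le2 .
\]
Since $\gamma_t/\alpha_t=L(W_t+\gamma_t)$, this is \eqref{eq:harmonic}.

Given a covered layer $\cA$, follow the scenario that takes the entry $A\cap\{u+1,\dots,n\}$ whenever a group $A$ receives its first rejection at time $u$. For a singleton group, it takes the first entry. Call this \emph{the scenario of $\cA$}. By induction, it has the same pending times as $\cA$. After line 5 of step $t$, its weight is
\[
(2\Delta)^{-R^\cA(t-1)}\prod_{u\le t,\ u\text{ pending}}(1+\gamma_u/W_u)\le2 .
\]
Because $L\ge1$, Bernoulli's inequality gives
\[
1+\gamma_u/W_u=(1-L\alpha_u)^{-1}\ge(1-\alpha_u)^{-L}=e^{L\lambda_u}.
\]
Taking logarithms yields $L\sum\lambda_u\le\{R^\cA(t-1)+1\}\log(2\Delta)$, which is \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Drop the superscript $\cA$. Let $I_t=\I\{t\text{ pending},\ \theta_t=0\}$, which is $\cF_{t-1}$-measurable, and put
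\begin{equation}\label{eq:NL}
N_t=\sum_{u\le t}I_u\delta_u,\qquad \Lambda_t=\sum_{u\le t}I_u\lambda_u .
\end{equation}
The first rejection in a falsely discovered group is pending and null, so $V(t)\le N_t$. By Assumption \ref{as1} and \eqref{eq:budget}, $\E N_t\le\E\Lambda_t\le a\{\E R(t)+1\}$. This proves the mFDR bound.

Fix $y\in(a,1)$ and let $c=y/a>1$. Suppose that $\FDP(t)>y$, and let $u\le t$ be the last jump of $N$ up to time $t$. Then $R(u)=R(u-1)+1$, so \eqref{eq:budget} gives
\[
N_u=N_t>yR(t)\ge yR(u)\ge c\Lambda_u .
\]
It remains to bound the probability that $c\Lambda_u-N_u$ is ever negative.

Let $\Pi$ be a unit-rate Poisson process, and for real $z$ let
\[
\psi(z)=\PP\{\Pi(v)>z+cv\text{ for some }v\ge0\}.
\]
The function $\psi$ is nonincreasing and equals $1$ for $z<0$. The classical formula for ruin with zero initial reserve is $\psi(0)=1/c$ \citep[Chapter IV]{ruin}. Restricting to $v\ge\lambda$ and using the Markov property,
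\[
\psi(z)\ge\E\,\psi(z+c\lambda-\Pi(\lambda))\ge e^{-\lambda}\psi(z+c\lambda)+(1-e^{-\lambda})\psi(z+c\lambda-1).
\]
On $\{I_t=1\}$, the conditional probability of a rejection is at most $\alpha_t=1-e^{-\lambda_t}$. Therefore $\psi(c\Lambda_t-N_t)$ is a nonnegative supermartingale started at $1/c$. By Ville's inequality it reaches $1$ with probability at most $1/c$. Thus $\PP\{\max_t\FDP(t)>y\}\le a/y$, and
\[
\E\max_t\FDP(t)\le a+\int_a^1\frac ay\,dy=a\{1+\log(1/a)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $p_{-t}$ denote the p-values other than $p_t$. The level $\alpha_t$ is a function of $p_{-t}$. If $u\ge0$ is also a function of $p_{-t}$, then
\begin{equation}\label{eq:star}
\PP(\alpha_t<p_t\le u\mid p_{-t})\le u\,\frac{F_t(\alpha_t)}{\alpha_t}=u\,\E[\delta_t/\alpha_t\mid p_{-t}].
\end{equation}
Indeed, the left side is zero if $u\le\alpha_t$. Otherwise it is at most $F_t(u\wedge1)$, and Assumption \ref{as2} applies. Taking $u=\tau\gamma_t$, summing over $t$ and using \eqref{eq:harmonic} proves (a).

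For (b), let $t\in A$, and let $G_t\ge1$ be the value of $KJ_A(K)$ computed with $p_t$ replaced by $0$. It is a function of $p_{-t}$.

Suppose that $A$ is selected, write $J=J_A(K)$, and suppose that $p_t\le q\gamma_tKJ$. Replacing $p_t$ by $0$ does not change which groups pass at any $k\ge K$, so it does not change $K$. It does not change the counts in the definition of $J_A(K)$ for any $j\ge J$, so it does not change $J$. Hence $G_t=KJ$.

A selected group has at least $J$ such members. If we reject nothing in it, each of them has $p_t>\alpha_t$. So the missed fraction is at most
\[
\sum_t\frac{\I\{\alpha_t<p_t\le q\gamma_tG_t\}}{G_t}.
\]
By \eqref{eq:star} and \eqref{eq:harmonic}, its expectation is at most $q\,\E\sum_t\delta_t\gamma_t/\alpha_t\le4Lq$.
\end{proof}

\subsection*{A.2 Two lemmas for the lower bounds}

Fix $k\le n$, $\varepsilon\in(0,1/4)$, and an alternative distribution with likelihood ratio $g$ relative to the null. The \emph{block model} is the following prior. Split the first $k\ell$ times into $k$ consecutive blocks of length $\ell=\lfloor n/k\rfloor$. Let $Y_1,\dots,Y_k\in\{0,1\}$ be independent with $\PP(Y_j=0)=\varepsilon$. If $Y_j=1$, one uniformly chosen hypothesis in block $j$ is non-null. All other hypotheses are null, and the observations are conditionally independent.

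All hypotheses in block $j$ have the same feature $\xi_j$, and the last $n-k\ell$ hypotheses have feature $\xi_k$. Under (O), the $\xi_j$ are fixed. Under (S), $\xi_j$ may depend on $Y_1,\dots,Y_{j-1}$. Lower bounds under (O) also apply to (L) and (R), since an offline procedure can simulate both.

Let $X_j$ indicate a rejection in block $j$, let $T$ be the number of true rejections, and put
\[
S=\sum_jY_j,\qquad U=\sum_jX_j(1-Y_j).
\]
By Hoeffding's inequality, the event $\Omega=\{S\ge(1-2\varepsilon)k\}$ has probability at least $1-e^{-2\varepsilon^2k}$. On $\Omega$,
\begin{equation}\label{eq:fnp}
1-T/S\ge(S-T)/k\ge1-2\varepsilon-T/k .
\end{equation}

If $k\le d$, we can take the $\xi_j$ from \eqref{eq:shatter} and let $C$ realize the labels $Y$. Consider the $\cC$-layer $\cA$ made of $A_C$ and singletons. It is fixed given $Y$, and has at most one non-null group. Since $V^\cA(n)\ge U$,
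\begin{equation}\label{eq:U}
\FDP^\cA(n)\ge U/(U+1).
\end{equation}

\begin{Lemma}\label{lem:block}
Let $Q_j$ be the average of $g$ over the observations in block $j$. For every procedure and every $\Gamma\ge1$,
\[
\frac{\E T}{k}\le\E\frac{U}{U+1}+\PP(Q_1>\Gamma\mid Y_1=1)+3\sqrt{\frac{\Gamma}{\varepsilon k}} .
\]
\end{Lemma}

\begin{proof}
Let $X=\sum_jX_j\I\{Q_j\le\Gamma\}$, $\kappa=\varepsilon/\Gamma$ and $v=\sqrt{\kappa k}$. Since $T\le X+\sum_jY_j\I\{Q_j>\Gamma\}$, it suffices to show that $\E X/k\le\E[U/(U+1)]+3/v$. We may assume $v\ge1$.

Let $\mathcal G_j$ be generated by all the observations (without the features), the randomization, and $Y_1,\dots,Y_j$. Under both (S) and (O), $X_j$ and $Q_j$ are $\mathcal G_{j-1}$-measurable. The blocks are independent, so on $\{Q_j\le\Gamma\}$,
\[
\PP(Y_j=0\mid\mathcal G_{j-1})=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)Q_j}\ge\kappa .
\]
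On this event $\E[e^{-(1-Y_j)}\mid\mathcal G_{j-1}]\le1-(1-e^{-1})\kappa\le e^{-\kappa/2}$. Successive conditioning gives
\[
\E\,e^{\kappa X/2-U}\le1 .
\]
If $U+1\ge v$, then $X/k\le1\le U/(U+1)+1/v$. Otherwise $\kappa X/2\le v-1+e^{\kappa X/2-U}$. In both cases
\[
\frac Xk\le\frac U{U+1}+\frac1v+\frac2{v^2}\big(v-1+e^{\kappa X/2-U}\big).
\]
Taking expectations completes the proof.
\end{proof}

\begin{Lemma}\label{lem:price}
Let $\alpha'\in(0,1)$, and fix $k\le n$ and the features of a block model. Suppose that a procedure has $\E[U/(U+1)]\le\alpha'$ whenever the null p-values are uniform and the alternative satisfies Assumption \ref{as2}. Suppose also that, under the global null, it rejects something with probability at most $\alpha'$. Then the supremum of $\Miss(q)/q$ over configurations and $q$ is at least $c_{\alpha'}k$.
\end{Lemma}

\begin{proof}
Let $\varepsilon=(1-\alpha')/10$ and $q=36/(\varepsilon^3k)$. First suppose that $k$ is so large that $3q/2\le\varepsilon$ and $e^{-2\varepsilon^2k}\le\varepsilon$.

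Let the non-null p-values be uniform on $[0,u]$, where $u=qk/(2n)$. Then $q/4\le\ell u\le q/2$. Take $\Gamma=1/(\ell u)\in[1,4/q]$. Given $Y_1=1$, the event $Q_1>\Gamma$ requires a null p-value below $u$ in block $1$, which has probability at most $q/2$. By Lemma \ref{lem:block},
\[
\E T/k\le\alpha'+q/2+6/\sqrt{\varepsilon qk}=\alpha'+q/2+\varepsilon .
\]

On $\Omega$ we have $u\le qS/n$, so BH at level $q$ rejects all $S$ signals. Let $F$ be its false discovery proportion, so that $\E F\le q$ \citep{bh}. On $\Omega$, the missed fraction is at least $(1-T/S)(1-F)\ge1-T/S-F$. By \eqref{eq:fnp}, the prior average of $\Miss(q)$ is at least
\[
1-2\varepsilon-e^{-2\varepsilon^2k}-(\alpha'+q/2+\varepsilon)-q\ge5\varepsilon .
\]
So some configuration has $\Miss(q)/q\ge5\varepsilon^4k/36$.

The remaining values of $k$ are bounded in terms of $\alpha'$. Under the global null with uniform p-values, BH rejects something with probability $q$ \citep{simes}. Hence $\Miss(q)\ge q-\alpha'$ for all $q$, and the supremum is at least $1-\alpha'$.
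\end{proof}

\subsection*{A.3 Proofs of Theorems \ref{thm:main}--\ref{thm:lord}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $m=m_n^*+b$ and $g(z)=\exp(mz-m^2/2)$.

\emph{Upper bound, $d<\infty$.} Use two-sided p-values. The density of $p_t$ at $2\{1-\Phi(y)\}$ is $e^{-\mu_t^2/2}\cosh(\mu_ty)$, so Assumption \ref{as2} holds. Run Algorithm \ref{alg} with $\gamma_t=1/n$, $a=1/\log n$ and the menus of Lemma \ref{lem:menu}. Under (O), use the menus for (L). Under (R), condition on the order and allow probability $1/n$ for a failure of coverage. By Theorem \ref{thm:fdr}, the FDR tends to zero uniformly over the $\cC$-layers.

In all cases $L=O(d\log^3n)$, so $\log L=o(\sqrt{\log n})$. Let $\tau=s/(L\log n)$. Since $s\le n^c$,
\[
y_n:=\sqrt{2\log(n/\tau)}=\sqrt{2\log(n/s)}+o(1).
\]
If $|z_t|\ge y_n$, then $p_t\le e^{-y_n^2/2}=\tau/n$. There are at least $s/2$ signals, so Theorem \ref{thm:power}(a) gives
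\[
\FNR\le\Phi(y_n-m)+8L\tau/s=1-\Phi(b)+o(1).
\]

\emph{Upper bound, $d=\infty$.} The Bonferroni rule makes a false rejection with probability at most $2n\{1-\Phi(\sqrt{2\log n})\}\to0$. This bounds its FDR in every layer. Its FNR is at most $1-\Phi(b)$.

Both lower bounds use the following fact. If $z\sim\mathcal N(m,1)$ and $\log G_n=(m_n^*)^2/2+o(m_n^*)$, then
\begin{equation}\label{eq:lr}
\PP\{g(z)>G_n\}=\Phi\Big(\frac{m^2/2-\log G_n}{m}\Big)\to\Phi(b).
\end{equation}

\emph{Lower bound, $d<\infty$.} This is the bound of \citet{acr}; we include a short proof that allows randomization. Fix the features and use the individual layer. Let each $\mu_t$ independently equal $m$ with probability $\pi=3s/(4n)$, and $0$ otherwise. The number $S$ of signals lies in $[s/2,s]$ with probability tending to one.

Fix $\varepsilon\in(0,1)$, and call $t$ \emph{weak} if $\pi g(z_t)/(1-\pi)\le\varepsilon^4$. By \eqref{eq:lr}, the fraction of signals that are weak tends to $1-\Phi(b)$ in probability. Let $R_w$ count the weak rejections, and $T_w$ the true ones among them. A weak hypothesis is non-null with posterior probability at most $\varepsilon^4$. By Markov's inequality, $T_w\le\varepsilon^2R_w$ with probability at least $1-\varepsilon^2$.

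On that event there are two cases. If $R_w\le S/\varepsilon$, then $T_w/S\le\varepsilon$, so the fraction of signals missed is at least the weak fraction minus $\varepsilon$. If $R_w>S/\varepsilon$, then $\FDP\ge1-\varepsilon$. Hence $\liminf\mathfrak R_n(m)\ge1-\Phi(b)-\varepsilon-\varepsilon^2$. Let $\varepsilon\to0$.

\emph{Lower bound, $d=\infty$.} Use the block model with $k=s$, alternative $\mathcal N(m,1)$, a fixed $\varepsilon\in(0,1/4)$, and the layer $\cA$ of \eqref{eq:U}. Let $\omega=\min(\sqrt s,\log n)$ and $\Gamma=s/\omega$. Then
\[
\Gamma\to\infty,\qquad \Gamma/k\to0,\qquad \log(\Gamma\ell/2)=\log n-O(\log\log n).
\]
The null observations contribute at most $1$ to the mean of $Q_1$. By Markov's inequality and \eqref{eq:lr},
\[
\PP(Q_1>\Gamma\mid Y_1=1)\le2/\Gamma+\PP\{g(z)>\Gamma\ell/2\}=\Phi(b)+o(1).
\]
Lemma \ref{lem:block} and \eqref{eq:U} give $\E T/s\le\E\,\FDP^\cA(n)+\Phi(b)+o(1)$. The event $\Omega$ depends only on $\mu$, implies $\mu\in\Theta(m)$, and has probability tending to one. By \eqref{eq:fnp}, the worst-case risk of the procedure is at least
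\[
\E\big[\{\FDP^\cA(n)+1-T/S\}\I_\Omega\big]\ge1-\Phi(b)-2\varepsilon-o(1).
\]
The $o(1)$ term does not depend on the procedure. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For the upper bounds, take $\gamma_t=1/n$ and choose $a\le1/2$ with $a\{1+\log(1/a)\}\le\alpha$. By Theorems \ref{thm:fdr} and \ref{thm:power}(b), the price is at most $4a^{-1}\log(2\Delta)$. Now apply Lemma \ref{lem:menu}(a) and (b).

For the lower bound, use the block model with $k=d\wedge n$. By \eqref{eq:U}, a procedure that controls the FDR in every fixed $\cC$-layer has $\E[U/(U+1)]\le\alpha$. Under the global null, its FDR is its probability of rejecting something. So Lemma \ref{lem:price} applies with $\alpha'=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
(a) For a scenario $\sigma$ present at the end of step $t$, define $N_t(\sigma)$ and $\Lambda_t(\sigma)$ by \eqref{eq:NL}, using the pending times of $\sigma$. Let $\pi(\sigma)$ be the product, over the entries of $\sigma$, of $1/2$ for the first entry of a menu and $1/(2\Delta)$ for any other entry. When a scenario is replaced, the values of $\pi$ over its replacements sum to at most $\pi(\sigma)$. On $\{\theta_t=0\}$,
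\[
\E[a^{-\delta_t}\mid\cF_{t-1}]\le1+\alpha_t/a\le e^{\lambda_t/a}.
\]
It follows that
\[
\mathcal E_t=\sum_\sigma\pi(\sigma)\,a^{-N_t(\sigma)}e^{-\Lambda_t(\sigma)/a}
\]
is a nonnegative supermartingale with $\mathcal E_0=1$. By Ville's inequality, $Z=\log\max_{t\ge0}\mathcal E_t\ge0$ satisfies $\PP(Z\ge z)\le e^{-z}$. So $\E Z\le1$.

Fix an outcome, a time $t$ and a covered layer. Split every group that is null at time $t$ into singletons. The new layer is covered, has the same number of true discoveries at time $t$, and has at least as many false ones. It therefore suffices to bound its FDP, which we write as $V/R$ with $R\ge1$. Its scenario $\sigma$ satisfies
\[
\pi(\sigma)\ge2^{-R}\Delta^{-(R-V)},\qquad N_t(\sigma)\ge V,\qquad \Lambda_t(\sigma)\le a(R+1)\le2aR,
\]
where the last bound is \eqref{eq:budget}. Its term in $\mathcal E_t$ is at most $e^Z$, so
\[
V\log(\Delta/a)\le R(\log\Delta+\log2+2)+Z\le R(\log\Delta+3+Z).
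\]
The resulting bound on $V/R$ depends on neither $t$ nor the layer. Taking expectations proves the first claim.

For the second claim, take $\Delta=D+1$, $\gamma_t=1/n$ and $1/a=e^{4/\alpha}\Delta^{1/\alpha-1}$. The bound then equals $\alpha$, and Theorem \ref{thm:power}(b) bounds the price by $4a^{-1}\log(2\Delta)$.

(b) Let $B=\lceil D/j\rceil$ and $\cX=[B]^j$. For $i\le j$ and $y\in[B]^i$, let $C_y$ be the set of strings that agree with $y$ in the first $i-1$ places and differ from it in place $i$. Let $\cC$ consist of these sets. Each feature lies in $j(B-1)\le D$ of them. The complement of any string is the disjoint union of the $j$ sets indexed by its prefixes.

Use the block model with $k=B^j\le n$ and one block for each string. If $U\ge1$, choose a null block that contains a rejection. Form the layer made of the $j$ sets covering the complement of its string, together with singletons. This layer has at most $j$ non-null groups and at least one false discovery, so its FDP is at least $1/(j+1)$. Hence a procedure with $\E[\max_\cA\FDP^\cA(n)]\le\alpha$ has
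\[
\E[U/(U+1)]\le\PP(U\ge1)\le(j+1)\alpha<1 .
\]
Apply Lemma \ref{lem:price} with $\alpha'=(j+1)\alpha$. Since $k\ge(D/j)^j$ and $j$ takes finitely many values for a given $\alpha$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lord}]
Restrict the blocks to $[t]$ and write $R=R^\cA(t)$. Because $(\beta_j)$ is nonincreasing, induction on time shows that lowering p-values can only enlarge the rejection set.

Let $A$ be a null block, and let $E_A$ be the event that it is not discovered. Let $\tau_A$ be the time of the last rejection before $A$, or $0$ if there is none, and put
\[
b_A=\sum_{u\in A}\beta_{u-\tau_A}\le a .
\]
Let $R_A$ be the number of blocks discovered when all the p-values in $A$ are replaced by $1$. Both $b_A$ and $R_A$ depend only on the p-values outside $A$. Given those p-values, a union bound shows that $E_A^c$ has probability at most $b_A$. In particular, $E_A$ has conditional probability at least $1-a$.

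On $E_A$ we have $R=R_A$. On $E_A^c$, monotonicity gives $R\ge R_A+1$. Therefore
\[
\E\frac{\I\{E_A^c\}}{R\vee1}\le\E\frac{b_A}{R_A+1}\le\frac1{1-a}\,\E\frac{b_A\I\{E_A\}}{R+1}.
\]
The undiscovered blocks form at most $R+1$ maximal runs. Within a run, $\tau_A$ is constant, so the $b_A$ sum to at most $a$. Thus $\sum_Ab_A\I\{E_A\}\le a(R+1)$. Summing the last display over the null blocks gives $\FDR^\cA(t)\le a/(1-a)$.
\end{proof}

\end{document}
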